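# Worst-Case Gaps of Layered Graph Models for the Metric Generalized Hop-Constrained Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article analyzes how far the linear programming bounds of layered graph models can be from the optimum of the generalized hop-constrained minimum spanning tree problem. Costs are metric, the root is fixed, and the hop limit $H$ is a constant. In terms of the number $K$ of clusters, the worst-case integrality gap of Leitner's strongest model is $\Theta(\log K)$ for $H\in\{2,3\}$ and $\Theta(K^{1/5})$ for $H=4$. For each $H\ge5$ it lies between $\Omega(K^{1/(H+1)})$ and $O(K^{1/H})$. The lower bounds persist when all valid inequalities on the layered cluster graph are added. The instances used for $H\ge4$ have a number of nodes that is at least exponential in a power of $K$. We also show that layering clusters instead of nodes can weaken the bound by a factor of $\Omega(K^{1/H})$.

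**Keywords.** Integer programming, Integrality gap, Generalized network design, Hop-constraints, Layered graph

## 1 Introduction

The *Generalized Hop-Constrained Minimum Spanning Tree Problem (GHMSTP)* models a backbone network that connects one access point per region to a central node by paths with few links. Its input is a graph $G=(V,E)$ with costs $c\ge0$, a partition of $V$ into clusters $V_1,\dots,V_K$, and a hop limit $H$. One seeks a cheapest tree that contains exactly one node of each cluster and has depth at most $H$ when rooted at its node in $V_1$.

Leitner [9] introduced the problem and established a hierarchy of formulations. The strongest one, $\mathrm L_x^{c,++}$, imposes directed cuts on a layered graph, following Gouveia et al. [4]. The one that performed best in computations, $\mathrm{CL}_x^{c,+}$, layers only the clusters. The hierarchy orders the linear programming (LP) bounds, but does not show how much a stronger model could still gain. We study this question for *metric instances*: $G$ is complete, $c$ satisfies the triangle inequality, and $V_1=\{r\}$. A larger root cluster reduces to this case by branching on the root.

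The closest earlier results concern Steiner problems with $k$ terminals or groups. Zosin and Khuller [13] gave a directed instance of depth four whose cut relaxation has gap $\Omega(\sqrt k)$. Li and Laekhanukit [10] made the gap polynomial in the number of nodes, and Hajiaghayi and Yun [6] recently obtained lower bounds for hierarchies and general formulations of the directed problem. The instances of [10, 13] rely on asymmetry. Two of their layers are connected by arcs of cost zero and therefore shrink to a point in a metric.

For group Steiner trees on trees, the rounding of Garg et al. [3] gives a gap of $O(\log k)$ at constant depth, and the $\Omega(\log^2k)$ bound of Halperin et al. [7] needs growing depth. The polylogarithmic guarantees for hop-constrained network design in [1, 5] relax the hop limit and depend on the number of nodes.

**Scientific contribution** Let $\Gamma_H(K)$ be the supremum of the ratio between the optimum and the LP bound of $\mathrm L_x^{c,++}$ over metric instances with at most $K$ clusters. For constant $H$ we prove the bounds in Table 1.

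Table 1: Bounds on $\Gamma_H(K)$.

| Hop limit | Lower bound | Upper bound |
|---|---|---|
| $H\in\{2,3\}$ | $\Omega(\log K)$, Theorem 3.1 | $O(\log K)$, Theorem 4.4 |
| $H=4$ | $\Omega(K^{1/5})$, Theorem 3.4 | $O(K^{1/5})$, Theorem 4.7 |
| $H\ge5$ | $\Omega(K^{1/(H+1)})$, Theorem 3.4 | $O(K^{1/H})$, Theorem 4.6 |

The first row follows from standard arguments. The main results are: a) metric instances with a gap polynomial in $K$ from four hops on, which no valid inequalities on the layered cluster graph remove (Section 3); b) roundings by random walks that respect the hop limit exactly and show that, among constant hop limits, four is the worst, with exponent exactly $1/5$ (Section 4); c) a separation by a factor of $\Omega(K^{1/H})$ between layering nodes and layering clusters (Section 5). The instances in a) are very large, and we do not claim a gap polynomial in $|V|$.

**Notation** The arc set $A$ contains both orientations of each edge, except arcs entering $r$. We write $f[S]=\sum_{s\in S}f_s$, $[n]=\{1,\dots,n\}$, and $\delta^-(W)$ for the arcs entering $W$. The optimum is OPT, and $v(\cdot)$ denotes the LP bound of a model. Hidden constants may depend on $H$. Adding $\varepsilon$ to every edge cost raises OPT and all LP bounds by $(K-1)\varepsilon$. We may therefore allow zero costs in examples and assume positive costs in upper bounds.

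## 2 Layered Graph Models

The layered graph has a root $r_0$, copies $u_1,\dots,u_H$ of each node $u\ne r$, and arcs $(u_h,v_{h+1})$ for $(u,v)\in A$. The relaxation of $\mathrm L:=\mathrm L_x^{c,++}$ minimizes $\sum c_{uv}x_{uv}$ over nonnegative node variables $z$, arc variables $x$ and layered arc variables $X$, subject to

$$z[V_i]=1\ \ (i\in[K]),\qquad x[\delta^-(u)]=z_u\ \ (u\neq r),\qquad \sum_hX^h_{uv}=x_{uv}\ \ ((u,v)\in A),\tag{1}$$

$$X[\delta^-(W)]\ge1\qquad\text{if $W$ contains all copies of the nodes of some cluster},\tag{2}$$

$$X[\delta^-(W)]\ge z_u\qquad\text{if $W$ contains all copies of $u$},\tag{3}$$

$$x[\delta^-(W)]\ge1\ \text{ if $W$ contains a cluster},\qquad x[\delta^-(W)]\ge z_u\ \text{ if }u\in W,\tag{4}$$

$$x_{uv}+x_{vu}\le z_u\qquad(u\in V,\ \{u,v\}\in E),\tag{5}$$

$$\sum_{u\notin V_i}X^{h-1}_{uv}\ge\sum_{w\in V_i}X^h_{vw}\qquad(v\ne r,\ h\ge1,\ i\ne1).\tag{6}$$

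The sets $W$ exclude the root, and variables of nonexistent arcs are zero.

A spanning arborescence on the clusters, rooted at cluster 1, is encoded by setting $Y^h_{ij}=1$ if $i$ has depth $h$ and is the parent of $j$. Let $\mathcal Y_H$ be the convex hull of these vectors over arborescences of depth at most $H$. We use two idealized models.

- Model $\overline{\mathrm L}$ adds to L the requirement that the vector $Y^h_{ij}=\sum_{u\in V_i,v\in V_j}X^h_{uv}$ lies in $\mathcal Y_H$.
- Model $\overline{\mathrm{CL}}$ drops $X$, keeps the constraints involving only $(x,z)$, and requires some $Y\in\mathcal Y_H$ with $\sum_hY^h_{ij}=\sum_{u\in V_i,v\in V_j}x_{uv}$.

These are $\mathrm L_x^{c,++}$ and $\mathrm{CL}_x^{c,+}$ with all valid inequalities on the layered cluster graph.

**Lemma 2.1.** *A nonnegative solution of (1) is feasible for* L *if and only if, for each $i\ne1$, the capacities $X$ admit a unit flow from $r_0$ to the copies of $V_i$.*

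*Proof.* The flow condition is equivalent to (2), so it remains to derive (3)–(6) from it. Stop each flow path for $V_i$ when it first reaches that cluster. The arcs with heads in copies of $V_i$ have total capacity one, so all of them are saturated. Hence $z_u$ units end in the copies of each $u\in V_i$. This gives (3), and projecting the flows to $G$ gives (4).

The flow that saturates the arcs from $v_h$ into $V_i$ enters $v_h$ from outside $V_i$, which gives (6). For $v\in V_i$ and $u\ne r$, the flow saturating the copies of $(u,v)$ reaches $u$ without using $(v,u)$, which gives (5). For edges at $r$, (5) follows from (1). □

Our examples are easier to describe with optional intermediate nodes. A *regular network of depth $D\ge2$* has layers $N_0=\{r\},N_1,\dots,N_{D-1}$ of *sites* in a metric space, and capacities $q$ on arcs between consecutive layers. It also has $k$ *terminals*, and each $v\in N_{D-1}$ carries a set $R(v)$ of terminals. Let $m_h$ be the total capacity entering $N_h$. We require:

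1. The $m_h$ are positive integers, and $M=m_1+\dots+m_{D-1}\ge2$.
2. For $1\le h\le D-2$, the capacity leaving each site of $N_h$ is $m_{h+1}/m_h$ times the capacity entering it.
3. For each terminal $t$ there is a unit flow from $r$ to $\{v:t\in R(v)\}$.

The *cost* of the network is $\sum c_eq_e$, where $c$ is the distance. The *associated instance* has $K=1+M+k$ clusters. Besides $\{r\}$, there are $M$ auxiliary clusters, each with one copy of every site other than $r$. The cluster of terminal $t$ has one copy of every site $v$ with $t\in R(v)$. Edge costs are the distances between the underlying sites.

**Lemma 2.2.** *On the associated instance, the cost of the network is an upper bound on*

*(i) $v(\overline{\mathrm L})$, if $H\ge D$;*

*(ii) $v(\overline{\mathrm{CL}})$, if $H\ge2$.*

*Proof.* We first build a solution of L with $D$ layers of arcs. For a network arc $e=(u,v)$ entering $N_h$, spread $q_e$ evenly over the arcs from an auxiliary copy of $u$ (or from $r$) to an auxiliary copy of $v$ in a different cluster. These arcs are placed between layers $h-1$ and $h$. If the flow of terminal $t$ delivers $f$ units to site $v$, put $f/M$ on each arc from an auxiliary copy of $v$ in layer $D-1$ to its copy in the cluster of $t$.

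Define $x$ and $z$ by (1). Every cluster has $z$-value one, and the cost equals that of the network. Spreading the terminal flows evenly gives the flows required by Lemma 2.1 for the terminal clusters.

Now fix an auxiliary cluster $i$ and put $s_h=m_{h+1}+\dots+m_{D-1}\le M-h$. For each arc $e$ entering $N_h$, saturate its copies with head in cluster $i$. They carry $q_e/M$ in total. Spread another $q_es_h/(Mm_h)$ units evenly over its copies with no end in cluster $i$. This is possible because these copies have total capacity $q_e(M-1)/M$ if $h=1$, and $q_e(M-2)/M$ otherwise.

Consider a site in $N_h$, $1\le h\le D-2$, with entering capacity $\bar q$. Its copies outside cluster $i$ receive $\bar qs_h/(Mm_h)$ units and send

$$\bar q\,\frac{m_{h+1}}{m_h}\cdot\frac{1+s_{h+1}/m_{h+1}}M=\frac{\bar qs_h}{Mm_h}$$

units. Both amounts are shared evenly among these copies, and for $h=D-1$ both are zero. We thus have a flow delivering $\sum_hm_h/M=1$ to cluster $i$, and Lemma 2.1 applies.

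Aggregating $X$ by clusters gives $m_1/M$ from the root to each auxiliary cluster. It gives $m_h/(M(M-1))$ on each ordered pair of distinct auxiliary clusters entering layer $h$, for $2\le h\le D-1$. From each auxiliary cluster to each terminal cluster it gives $1/M$.

Take any arborescence with $m_h$ auxiliary clusters at depth $h$ and all terminal clusters at depth $D$. Its average over all permutations of the auxiliary clusters is exactly this vector, which proves (i). For (ii), average instead an arborescence with $m_1$ auxiliary clusters at depth one and all remaining nonroot clusters at depth two. The sums over the layers are the same. □

## 3 Lower Bounds

We begin with the standard set cover example.

**Theorem 3.1.** *For $H\ge2$ there are metric instances with at most $K$ clusters and $\mathrm{OPT}/v(\overline{\mathrm L})=\Omega(\log K)$.*

*Proof.* Take a star with center $r$ and $2s$ edges of length one and capacity $1/s$. The terminals are the $s$-element sets of leaves, and a leaf carries the sets containing it. This is a regular network of depth two and cost two, with $K=3+\binom{2s}s$. A solution must visit at least $s+1$ leaves and so costs at least $s+1$. Apply Lemma 2.2. □

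### 3.1 A Gadget for Four Hops

As in [13], the LP will pay once for a subtree that is entered from $g$ directions, each serving different terminals. Counting the terminals outside a small set attached to a node also comes from that work, cf. [10, Lemma 3.1]. In a metric, however, a solution can jump $g$ steps with one edge and may thereby collect the new terminals of all $g$ steps. We prevent this by storing terminals in a table of which different nodes read almost unrelated parts.

**Base graph.** Fix an integer $g\ge2$. Finite regular graphs of any degree at least two and arbitrarily large girth exist [2]. Passing to a bipartite double cover, we obtain a $g^3$-regular bipartite graph of girth greater than $g^2$. Properly color its edges with the labels $(i,s)\in[g]\times\mathbb Z_{g^2}$. We call $i$ the *column* and $s$ the *shift* of an edge.

Split each right vertex into $g^2$ vertices according to the shift. The resulting graph $F$ has sides $\mathcal A_0,\mathcal B_0$ and girth greater than $g^2$. Each $\alpha\in\mathcal A_0$ has one edge of each label, and each $\beta\in\mathcal B_0$ has one edge of each column.

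Assign to each $\beta\in\mathcal B_0$ a map $\rho_\beta:[g^2]\to[g]$. Call $\beta$ *good* if every path in $F$ that starts at $\beta$ and has $d\ge1$ edges satisfies

$$\bigl|\{(\beta',j):\ \beta'\in\mathcal B_0\setminus\{\beta\}\text{ lies on the path},\ \rho_{\beta'}(j)=\rho_\beta(j)\}\bigr|\le3dg.\tag{7}$$

If all values are independent and uniform, the left side is binomial with mean at most $dg/2$. A binomial variable is at least $\lambda$ with probability at most $2^{-\lambda}$ whenever $\lambda$ is at least six times its mean [12, Theorem 4.4]. There are at most $g^{3d}$ paths of $d$ edges from $\beta$. Thus $\beta$ fails to be good with probability at most $\sum_{d\ge1}(g2^{-g})^{3d}\le1/7$. Fix maps for which at least $6/7$ of $\mathcal B_0$ is good.

**Tables.** A *table* is a map $\omega:[g^2]\times[g]\times[g]\to\mathbb Z_{g^2}$. Its arguments are called sheet, row and column. For an edge $e=\{\alpha,\beta\}$ with label $(i,s)$, let $\chi_e$ be the table with entry $s$ in the cells $(j,\rho_\beta(j),i)$, $j\in[g^2]$, and zero elsewhere.

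The gadget has sites $\mathcal A=\{(\alpha,\omega)\}$ and $\mathcal B=\{(\beta,\omega)\}$, where $\omega$ ranges over all tables. For each $e=\{\alpha,\beta\}$ and each $\omega$, an edge of length $g$ joins $(\alpha,\omega)$ to $(\beta,\omega+\chi_e)$. Each $b\in\mathcal B$ also has $g^2$ *leaves* $(b,j)$, $j\in[g^2]$, attached by edges of length one. A leaf inherits the table of $b$. We call $b$ together with its leaves the *star* of $b$.

**Terminals.** The $g^5$ terminals are the triples $(j,i,p)\in[g^2]\times[g]\times\mathbb Z_{g^2}$. For $b=(\beta,\omega)$ with $\beta$ good, the leaf $(b,j)$ carries

$$R(b,j)=\{(j,i,\omega(j,\rho_\beta(j),i)):i\in[g]\}.$$

All other leaves carry nothing. Put $R(b)=\bigcup_jR(b,j)$. For a site $u$ with table $\omega$, put

$$U(u)=\{(j,i,\omega(j,\rho,i)):j\in[g^2],\ \rho,i\in[g]\}.$$

Then $|R(b,j)|\le g$, $|R(b)|\le g^3$ and $|U(u)|\le g^4$. If $u$ is in the star of $b$, then $R(b)\subseteq U(u)$.

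**Lemma 3.2.** *For each terminal $t$ there are at least $|\mathcal A|/2$ disjoint paths $a,b,(b,j)$ with $a\in\mathcal A$ and $t\in R(b,j)$.*

*Proof.* Let $t=(j,i,p)$. For $\alpha\in\mathcal A_0$, let $n_\alpha\le g^2$ count its edges of column $i$ that lead to good vertices. Such an edge, with shift $s$ and end $\beta$, gives a suitable path from $(\alpha,\omega)$ if $\omega(j,\rho_\beta(j),i)=p-s$.

Choose $\omega$ uniformly. Each of these events has probability $g^{-2}$. Events for the same row are disjoint because the shifts differ, and distinct rows are independent. So one of the events occurs with probability at least

$$1-e^{-n_\alpha/g^2}\ge(1-1/e)\,n_\alpha/g^2.$$

The average of $n_\alpha/g^2$ is the fraction of good vertices, and $(1-1/e)\cdot6/7>1/2$. Hence at least half of $\mathcal A$ has a suitable path. Choose one for each such site. The paths are disjoint because each $b$ has only one edge of column $i$. □

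**Lemma 3.3.** *Let $b\in\mathcal B$, and let $u$ be a site of the gadget at distance $\ell$ from $b$. After at most $6\ell$ exceptional terminals are removed, $R(b)\setminus U(u)$ contains at most one terminal of each $R(b,j)$.*

*Proof.* Write $b=(\beta,\omega)$. We may assume that $\beta$ is good, that $u$ is outside the star of $b$, and that $\ell<g^3$. A shortest path from $b$ to $u$ then has $d$ edges of length $g$, where $1\le d\le\ell/g<g^2$. Their projection to $F$ does not backtrack, because each site has just one edge above each incident edge of $F$. By the girth bound, the projection is a path.

If the terminal read from cell $(j,\rho_\beta(j),i)$ is not in $U(u)$, then some edge of this path changes that cell. The first edge changes at most one cell per sheet. Any other edge has an end $\beta'\in\mathcal B_0\setminus\{\beta\}$, and can change the cell only if $\rho_{\beta'}(j)=\rho_\beta(j)$. Each such pair $(\beta',j)$ accounts for at most two cells. By (7), these edges account for at most $6dg\le6\ell$ terminals. □

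### 3.2 The Gap

**Theorem 3.4.** *For all $H\ge4$ and $g\ge2$ there is a metric instance with at most $3g^{H+1}$ clusters and*

$$\frac{\mathrm{OPT}}{v(\overline{\mathrm L})}\ge\frac g{7(H+2)}.$$

*In particular, $\Gamma_H(K)=\Omega(K^{1/(H+1)})$ for constant $H\ge4$.*

*Proof.* Take a tree of depth $H-3$ in which $r$ has one child and every other inner node has $g$ children. An edge entering depth $h$ has length $g^{H+1-h}$. Replace each of the $g^{H-4}$ leaves by a gadget with its own terminals, and join the parent of that leaf to every site of $\mathcal A$ by an edge of length $g^4$. We use the shortest path metric. There are $k=g^{H+1}$ terminals.

Set $U(u)=\emptyset$ outside the gadgets. Lemma 3.3 remains true for all sites $u$: it is trivial for $\ell\ge g^3$, and shorter paths stay within one gadget.

*The LP bound.* Give capacity one to the remaining tree edges and $2/|\mathcal A|$ to all other edges. The last three layers consist of the sets $\mathcal A$, the sets $\mathcal B$, and the gadget leaves. Degrees are uniform within each layer, so by Lemma 3.2 this is a regular network of depth $H$. It has

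$$m_h=g^{h-1}\ \ (h\le H-4),\qquad m_{H-3}=2g^{H-4},\qquad m_{H-2}=2g^{H-1},\qquad m_{H-1}=2g^H.$$

Thus $M<4g^H$ and $K\le3g^{H+1}$. Lemma 2.2 gives $v(\overline{\mathrm L})\le(H-4)g^H+6g^H=(H+2)g^H$.

*The optimum.* For $1\le h\le H-3$, an *$h$-block* is the set of sites arising from a subtree rooted at depth $h$. It has $g^{H+2-h}$ terminals, and leaving it costs at least $g^{H+1-h}$. Put $S_0(r)=\emptyset$ and $S_{H-3}(v)=U(v)$. For $1\le h\le H-4$, let $S_h(v)$ be the set of terminals of the $(h+1)$-block containing $v$, or the empty set if there is none.

A solution edge $(u,v)$ entering depth $h\le H-3$ satisfies

$$|S_h(v)\setminus S_{h-1}(u)|\le c_{uv}.\tag{8}$$

Indeed, a nonempty $S_h(v)$ consists of at most $g^{H+1-h}$ terminals of the $h$-block of $v$. Either $u$ lies in this block and $S_{h-1}(u)$ contains them all, or $c_{uv}\ge g^{H+1-h}$.

Take any feasible solution, and append private edges of length zero so that every terminal is reached at depth exactly $H$. Let $r=v_0,\dots,v_H=(b,j)$ be the sites on the path to terminal $t$, so that $t\in R(b,j)$. We charge $t$ to an edge according to the first case that applies.

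1. *$t\in U(v_{H-3})$.* Charge $(v_{h-1},v_h)$ for the least $h$ with $t\in S_h(v_h)$. By (8), an edge receives at most as many such charges as its cost.
2. *$v_{H-1}\ne v_H$.* Charge the last edge. It costs at least one and belongs to $t$ alone.
3. *$v_{H-2}$ is outside the star of $b$.* Charge $(v_{H-2},v_{H-1})$. It costs at least $g$, and only the at most $g$ terminals of $R(v_{H-1})$ charge it in this case.
4. *Otherwise,* $t\in R(b)\setminus U(v_{H-3})$, and $v_{H-2}$ lies in the star of $b$. Hence $v_{H-3}$ is outside this star. The edge $e=(v_{H-3},v_{H-2})$ therefore determines $b$ and costs at least the distance from $v_{H-3}$ to $b$.

   Charge the at most $6c_e$ exceptional terminals of Lemma 3.3 to $e$. At most one further terminal per leaf of $b$ remains. Charge it to $(v_{H-2},v_{H-1})$ if these sites differ; this edge costs at least one and receives one such charge. If they coincide, charge it to $e$. The latter happens for at most one leaf.

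No edge receives more than seven times its cost. Hence $\mathrm{OPT}\ge g^{H+1}/7$. □

## 4 Upper Bounds

Fix a metric instance with positive costs and an optimal solution of L of value $\Lambda$. Project the flows of Lemma 2.1 to $G$ and erase cycles. For each cluster $t\ne1$ this gives a unit flow $f^t$, within the capacities $x$, on simple paths of at most $H$ arcs from $r$ to $V_t$. An arc can be the last arc for only one cluster. Therefore

$$\sum_Pf^t_P\,c(P)\le\Lambda\quad\text{for each }t,\qquad\sum_t\sum_Pf^t_P\,c(\text{last arc of }P)\le\Lambda.\tag{9}$$

To give all paths the same number of arcs, we may prepend loops at $r$, with $x_{rr}=1$ and $c_{rr}=0$.

### 4.1 Plans and Three Hops

A *plan* is a rooted tree whose vertices are labeled by nodes of $G$, with repetitions allowed. Its cost is the sum of the distances along its edges. It *meets* the clusters of its labels. An *$H$-plan* has root label $r$ and depth at most $H$. Several $H$-plans can be united at their roots.

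The next three lemmas are versions of standard tools: removal of Steiner nodes, height reduction (cf. [8]), and rounding on a tree (cf. [3]).

**Lemma 4.1.** *An $H$-plan meeting all clusters yields a feasible solution of at most twice its cost.*

*Proof.* Select one vertex per cluster, taking the root for $V_1$, and delete all subtrees without a selected vertex. Let each unselected vertex point to a child leading to a nearest selected descendant, with distances measured in the plan. The pointers partition the vertices into downward paths, each ending at its only selected vertex. Contracting each path to that vertex increases no depth and gives a feasible solution.

Consider a path other than the root, and let $\ell$ be its length including the edge to its parent $u$. The pointers lead from $u$ to a selected vertex within distance $\ell$. The new edge thus costs at most $2\ell$. These extended paths are edge-disjoint. □

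**Lemma 4.2.** *Any $n$ nodes on a walk of length $\ell$ starting at $v$ are contained in a plan with root $v$, depth at most $h$, and cost at most $h\lceil n^{1/h}\rceil\ell$.*

*Proof.* We show the bound $hs\ell$ whenever $n\le s^h$ for an integer $s$. For $h=1$, use a star. Otherwise split the nodes into at most $s$ consecutive groups of size at most $s^{h-1}$. Join $v$ to the first node of each group, at total cost at most $s\ell$. Apply induction to the groups, which occupy disjoint parts of the walk. □

**Lemma 4.3.** *For each node $v$, let $w_v\ge0$, and let $\sigma_v$ be a finite measure on plans with root $v$ and depth at most $H-1$. Let $\sigma_v(t)$ be the measure of those meeting cluster $t$. There is a random $H$-plan of expected cost at most $\sum_v\bigl(w_vc_{rv}+\int\mathrm{cost}\,d\sigma_v\bigr)$ that meets each $t$ with probability at least*

$$\tfrac13\min\Bigl\{1,\ \sum_v\min\{w_v,\sigma_v(t)\}\Bigr\}.$$

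*Proof.* Join $r$ to a Poisson number of copies of each $v$, with mean $w_v$. Attach to each copy an independent Poisson sample of plans with intensity $\sigma_v/w_v$. The number of copies whose sample meets $t$ is Poisson with mean $\sum_{v:w_v>0}w_v(1-e^{-\sigma_v(t)/w_v})$. Apply $1-e^{-y}\ge(1-1/e)\min\{1,y\}$ twice. □

All upper bounds will follow from this property, for a constant $\theta\in[0,1]$:

> **(R$_\theta$)** For every set of $k$ nonroot clusters, some random $H$-plan of expected cost $O(k^\theta\Lambda)$ meets each of them with probability at least a constant $\gamma>0$.

Apply it repeatedly to the clusters not yet met. After $j$ rounds, their expected number is at most $(1-\gamma)^jK$. If $\theta=0$, the expected number of rounds is $O(\log K)$. If $\theta>0$, Jensen's inequality bounds the expected total cost by $O\bigl(\Lambda\sum_j((1-\gamma)^jK)^\theta\bigr)$. By Lemma 4.1, we get $\Gamma_H(K)=O(\log K)$ and $\Gamma_H(K)=O(K^\theta)$, respectively.

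**Theorem 4.4.** *For $H\in\{2,3\}$, $\Gamma_H(K)=O(\log K)$.*

*Proof.* Write the padded paths as $(r,a,b,u)$. For an arc $(a,b)$ of positive capacity, form a random plan as follows. Start with the edge $(a,b)$. For each $t$, select at most one of its paths with second arc $(a,b)$, taking $P$ with probability $f^t_P/x_{ab}$, and join $b$ to the end of that path.

Let $\sigma_a$ be the sum over $b$ of these distributions with weights $x_{ab}$, and let $w_a=x_{ra}$. Both $w_a$ and $\sigma_a(t)$ are at least the flow of $t$ with first arc $(r,a)$. Lemma 4.3 gives a 3-plan that meets $t$ with probability at least one third of its flow value. Its expected cost is at most

$$2\Lambda+\sum_t\sum_Pf^t_P\,c_{b(P),u(P)},\tag{10}$$

which is at most $3\Lambda$ by (9). If $H=2$, then $a=r$ on all paths, so we use only $w_r$ and $\sigma_r$ and contract the first edges. This proves (R$_0$). □

### 4.2 A Random Walk

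Discard all flow paths longer than $2\Lambda$. By (9), each flow retains value at least $1/2$. Delete the nodes and arcs on no remaining path. Every node is now within distance $2\Lambda$ of $r$.

For $u\ne v$ put $\kappa_{uv}=x_{uv}+x_{vu}$. For $v\ne r$ put $\nu_v=\sum_u\kappa_{uv}c_{uv}$, and choose $\nu_r$ so that $\sum_v\nu_v=3\Lambda$. Then $\nu_r\ge\Lambda+\sum_u\kappa_{ur}c_{ur}$.

Let $(\xi_s)$ be the continuous-time Markov chain that jumps from $u$ to $v$ at rate $\kappa_{uv}/\nu_u$. Its transition probabilities satisfy $\nu_up_s(u,v)=\nu_vp_s(v,u)$, so it is reversible with stationary law $\nu/(3\Lambda)$. At every node it accumulates length at expected rate at most one. Hence

$$\text{from any start, the expected length traveled in time $s$ is at most $s$.}\tag{11}$$

The next lemma applies the flow-energy argument of electrical network theory, cf. [11].

**Lemma 4.5.** *Suppose that a flow from $r$ of value $m\le1$ respects the capacities $x$, uses paths of at most $h$ arcs, and delivers $\mu_v$ units to each node $v$. For the stationary walk, $Z=\int_0^\Lambda\mu_{\xi_s}/\nu_{\xi_s}\,ds$ satisfies $\mathbb EZ=m/3$ and $\mathbb EZ^2\le2(h+1)$.*

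*Proof.* The mean follows from stationarity. Put

$$\psi_v=\int_0^\infty e^{-s/\Lambda}\sum_up_s(v,u)\frac{\mu_u}{\nu_u}\,ds,\qquad I=\sum_v\mu_v\psi_v.$$

The Markov property gives

$$\mathbb EZ^2\le\frac23\sum_v\mu_v\int_0^\Lambda\sum_up_s(v,u)\frac{\mu_u}{\nu_u}\,ds\le\frac{2e}3I\le2I.$$

The resolvent equation for $\psi$ reads $\nu_v\psi_v/\Lambda+\sum_u\kappa_{uv}(\psi_v-\psi_u)=\mu_v$. Multiplying by $\psi_v$, summing, and using $\nu_r\ge\Lambda$, we get

$$I\ge\psi_r^2+\sum_{(u,v)}x_{uv}(\psi_v-\psi_u)^2.$$

Let $f_{uv}\le x_{uv}$ be the arc flows. Telescoping along the paths and applying the Cauchy–Schwarz inequality gives

$$I=m\psi_r+\sum_{(u,v)}f_{uv}(\psi_v-\psi_u)\le\Bigl(1+\sum_{(u,v)}\frac{f_{uv}^2}{x_{uv}}\Bigr)^{1/2}I^{1/2}.$$

Since $\sum f_{uv}^2/x_{uv}\le\sum f_{uv}\le h$, we obtain $I\le h+1$. □

**Theorem 4.6.** *For every constant $H$, $\Gamma_H(K)=O(K^{1/H})$.*

*Proof.* Apply Lemma 4.5 to $f^t$. By time $\Lambda$, the stationary walk visits $V_t$ with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge1/(72(H+1))$. Together with the edge from $r$ to $\xi_0$, the walk has expected length at most $3\Lambda$. Select one node in each visited cluster among the $k$ given ones and apply Lemma 4.2. This proves (R$_{1/H}$). □

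### 4.3 Four Hops

For $H=4$ we save one more level. The idea is to buy the last two arcs of LP paths along the walk. If a cluster tends to be served again soon after an LP path enters the walk, many short walks will serve it. Otherwise it is served at many separate times, and a small sample of the pieces of one long walk will do.

**Theorem 4.7.** *$\Gamma_4(K)=O(K^{1/5})$. Together with Theorem 3.4, this gives $\Gamma_4(K)=\Theta(K^{1/5})$.*

*Proof.* We prove (R$_{1/5}$). Fix $k$ clusters, put $g=\lceil k^{1/5}\rceil$, and scale the costs so that $\Lambda=g^5$. We may spend $O(g^6)$. Only the flows of these $k$ clusters are considered, and their padded paths are written $(r,a,b,b',u)$.

*Branches.* Call an arc $(b,b')$ *heavy* if the total flow of all $k$ clusters that uses it as third arc is at least $gx_{bb'}$. The heavy arcs have total capacity at most $k/g\le g^4$. Let $\mu^t_b$ be the flow of $t$ whose third arc is heavy and starts at $b$.

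A random *branch* on a heavy arc starts with the edge $(b,b')$. For each $t$, select at most one of its paths with third arc $(b,b')$, taking $P$ with probability $f^t_P/x_{bb'}$. If a path is selected, join $b'$ to its end and say that the branch *serves* $t$.

Let $\eta_b$ be the sum over $b'$ of these distributions with weights $x_{bb'}$. The branches serving $t$ have $\eta_b$-measure $\mu^t_b$. Summed over $b$, the mass of these measures is at most $g^4$, and their integrated cost is at most $2g^5$ by (9).

*Marks.* Given the walk, let branches appear as a Poisson process with intensity $g\eta_{\xi_s}/\nu_{\xi_s}$ at time $s$. An appearance of a branch serving $t$ is a *$t$-mark*.

The *bundle* of a time interval is the following plan of depth at most two. Its root is the position of the walk at the start of the interval. For each branch appearing in the interval, the node $b'$ with its children is attached directly to this root.

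Consider the stationary walk and an interval of length $\tau$. Given $\xi_s=b$ at a time $s$ in the interval, reversibility and (11) bound the expected distance from $b$ to the root of the bundle by $\tau$. By the triangle inequality, the expected cost of the bundle is at most

$$\frac{g\tau}{3\Lambda}\,(2g^5+\tau g^4)=\frac{\tau(2g+\tau)}3.\tag{12}$$

*Four types of paths.* Call $b$ *sticky for $t$* if the walk started at $b$ produces a $t$-mark within time $g^2$ with probability at least $1/2$. Each path of $t$ has one of the following types:

1. $(b,b')$ is not heavy.
2. $(b,b')$ is heavy and $b$ is not sticky for $t$.
3. $(b,b')$ is heavy, $b$ is sticky for $t$, and $c_{ra}\le g^2$.
4. $(b,b')$ is heavy, $b$ is sticky for $t$, and $c_{ra}>g^2$.

Every cluster has at least $1/8$ unit of flow of some type. For each type we construct a 4-plan of expected cost $O(g^6)$ that meets every such cluster with constant probability. The union of the four plans proves (R$_{1/5}$).

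*Type 1.* Apply the construction of Theorem 4.4 to these paths, joining $b$ directly to $u$. Since $c_{bu}\le c_{bb'}+c_{b'u}$ and $(b,b')$ is not heavy, (10) is at most $(g+3)\Lambda$. The probability of meeting $t$ is at least $1/24$.

*Type 2.* Run the stationary walk, and divide $[0,\Lambda)$ into $g^3$ intervals of length $g^2$. Retain each interval independently with probability $1/g$. Connect the starting positions of the retained intervals to $r$ using Lemma 4.2 with $h=2$, and attach their bundles.

The number of retained intervals has mean $g^2$ and is independent of the walk. So the first two levels have expected cost at most $2(g+1)\cdot3\Lambda$. By (12), the bundles have expected cost at most $g^2\cdot g^4$.

Let $N$ count the $t$-marks in $[0,\Lambda)$. Given the walk, it is Poisson with mean $gZ$, where $Z$ is defined by $\mu^t$. The amounts $\mu^t$ are delivered by path prefixes of at most two arcs. Lemma 4.5 therefore gives $\mathbb EN\le g/3$ and $\mathbb EN^2\le7g^2$.

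Let $N'\le N$ count those marks that are followed by no other $t$-mark within time $g^2$. For this purpose the process continues beyond time $\Lambda$. By the Poisson and Markov properties, a mark at a nonsticky node is counted with probability at least $1/2$. Hence

$$\mathbb EN'\ge\frac g3\cdot\frac12\sum_{b\text{ not sticky for }t}\mu^t_b\ge\frac g{48}.$$

The counted marks lie in distinct intervals, so they are retained independently. The number $N''$ of retained ones satisfies $\mathbb EN''\ge1/48$ and

$$\mathbb E(N'')^2\le\frac{\mathbb EN}g+\frac{\mathbb EN^2}{g^2}\le8.$$

Thus $t$ is met with probability at least $1/(8\cdot48^2)$.

*Type 3.* Use Lemma 4.3 with $\sigma_b=\eta_b$ and

$$w_b=\min\Bigl\{\sum_{a:\,c_{ra}\le g^2}x_{ab},\ \sum_{b':\,(b,b')\text{ heavy}}x_{bb'}\Bigr\}.$$

Both $w_b$ and $\sigma_b(t)$ are at least the type 3 flow of $t$ whose third arc starts at $b$. So $t$ is met with probability at least $1/24$.

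Each $a$ in the first sum satisfies $c_{rb}\le g^2+c_{ab}$. Taking the one nearest to $b$ gives $w_bc_{rb}\le g^2w_b+\sum_ax_{ab}c_{ab}$. The expected cost is therefore at most $g^6+3g^5$.

*Type 4.* Run the walk from a node $v$ for time $2g^2$, divided into $2g$ intervals of length $g$. Join $v$ to the roots of their bundles. This plan has depth at most three. Let $\sigma_v$ be its distribution multiplied by $\nu_v/g^2$.

For a stationary start, (11) and (12) bound its expected cost by $2g(2g^2+g^2)=6g^3$. Hence $\sum_v\int\mathrm{cost}\,d\sigma_v\le(3\Lambda/g^2)\cdot6g^3=18g^6$. Put

$$Q(a,v)=\frac1{g^2}\int_0^{g^2}p_s(a,v)\,ds,\qquad w_v=\sum_{a:\,c_{ra}>g^2}x_{ra}Q(a,v).$$

By (11), $\sum_vw_vc_{rv}\le\sum_{a:\,c_{ra}>g^2}x_{ra}(c_{ra}+g^2)\le2\Lambda$. So the plan of Lemma 4.3 has expected cost $O(g^6)$.

Fix $t$. Let $f_{ab}$ be its type 4 flow with second arc $(a,b)$, and let $f_a=\sum_bf_{ab}\le x_{ra}$. The numbers $n_v=\sum_af_aQ(a,v)$ satisfy $n_v\le w_v$ and $\sum_vn_v\ge1/8$.

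For the analysis, flag each jump from $a$ to $b$ independently with probability $f_{ab}/\kappa_{ab}$. If $f_a>0$, then $\nu_a\ge x_{ra}c_{ra}>g^2f_a$. Flagged jumps therefore occur at rate $f_a/\nu_a\le g^{-2}$ at every node $a$. By reversibility, the number $J$ of flagged jumps up to time $g^2$, for the walk started at $v$, satisfies

$$\mathbb E_vJ=g^2\sum_aQ(v,a)\frac{f_a}{\nu_a}=\frac{g^2n_v}{\nu_v}.$$

After the first flagged jump, the expected number of further ones up to time $g^2$ is at most one. Thus $\Pr_v(J\ge1)\ge\mathbb E_vJ/2$. The first flagged jump ends at a sticky node. By the strong Markov property, a $t$-mark then follows within time $g^2$ with probability at least $1/2$. Consequently,

$$\sigma_v(t)\ge\frac{\nu_v}{g^2}\cdot\frac{\mathbb E_vJ}4=\frac{n_v}4.$$

It follows that $\sum_v\min\{w_v,\sigma_v(t)\}\ge1/32$. By Lemma 4.3, $t$ is met with probability at least $1/96$. □

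## 5 Comparison with Layered Cluster Graph Models

Leitner [9] proved that $\mathrm L_x^{c,++}$ is strictly stronger than $\mathrm{CL}_x^{c,+}$. The difference can be polynomial, even for tree metrics and with a complete description of the layered cluster arborescences.

**Theorem 5.1.** *For all $H\ge2$ and $g\ge2$ there is a metric instance with at most $2g^H$ clusters and $v(\mathrm L)\ge(g/H)\,v(\overline{\mathrm{CL}})$. For constant $H$, the gap of $\overline{\mathrm{CL}}$ is therefore $\Omega(K^{1/H})$.*

*Proof.* Take a tree of depth $H$ in which $r$ has one child and all other inner nodes have $g$ children. Edges entering depth $h$ have length $g^{H-h}$ and capacity one. Each leaf carries $g$ terminals of its own. This is a regular network of depth $H+1$ with $k=g^H$ and $M<g^H$. Lemma 2.2(ii) gives $v(\overline{\mathrm{CL}})\le Hg^{H-1}$.

Put $S_0(r)=\emptyset$. For $1\le h<H$, let $S_h(v)$ be the set of terminals of the subtree rooted at depth $h+1$ that contains the site of $v$, or the empty set if there is none. Let $S_H(v)=\{t\}$ if $v$ belongs to the cluster of terminal $t$, and $S_H(v)=\emptyset$ otherwise.

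Then $|S_h(v)|\le g^{H-h}$. The argument for (8) gives $|S_h(v)\setminus S_{h-1}(u)|\le c_{uv}$ for every layered arc $(u_{h-1},v_h)$. Every layered path to the cluster of $t$ ends at some $v_h$ with $t\in S_h(v)$, so it contains an arc on which $t$ enters these sets. Summing over the unit flows of Lemma 2.1 yields

$$g^H\le\sum_{h,u,v}X^{h-1}_{uv}\,|S_h(v)\setminus S_{h-1}(u)|\le\sum_{u,v}c_{uv}x_{uv}$$

for every feasible solution of L. □

## 6 Conclusions

For metric costs, a fixed root and a constant hop limit, we bounded how much any formulation can gain over the strongest layered graph model for the GHMSTP. In the worst case, the possible gain is $\Theta(\log K)$ for two or three hops and $\Theta(K^{1/5})$ for four hops. For larger hop limits it remains polynomial in $K$. Valid inequalities on the layered cluster graph do not remove these gaps, and layering only the clusters can itself cost a polynomial factor.

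Two questions remain open. For $H\ge5$, we have located the exponent only between $1/(H+1)$ and $1/H$. We also do not know the smallest number of nodes for which the four-hop gap occurs.
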